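# Lower bounds for conjugate phase retrieval of polynomials from Hermite samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang showed that a complex polynomial $f$ of degree less than $N$, $N\ge3$, is determined up to a unimodular constant and conjugation by $2N-1$ samples of $|f|$ and $2N-5$ samples of $|f'|$ at real points. We prove that for every odd $N$ the total $4N-6$ cannot be lowered by any choice of the points, and we list all sampling sets that work. This follows from a theorem on $\mathbb R^d$-valued polynomials $p$ of degree less than $N$. For odd $N\ge 2d+1$, the least number of linear measurements of $\|p\|^2,\dots,\|p^{(d-1)}\|^2$ that determine every $p$ up to an orthogonal transform is $d(2N-2d+1)$. The proof shows that a projection of a real determinantal variety has nonzero topological degree. For complex polynomials and every $N\ge3$, at least $2N-3$ samples of $|f|$ and at least $2N-5$ samples of $|f'|$ are needed, and each bound is attained. For even $N$ the least total therefore lies between $4N-8$ and $4N-6$. It equals $4N-7$ when $N=4$.

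**Keywords** conjugate phase retrieval; Hermite sampling; vector-valued phase retrieval; topological degree.

## 1. Introduction

This paper asks how many phaseless Hermite samples are needed to recover a polynomial. Let $\mathcal P_N$ be the space of real polynomials of degree less than $N$, and let $\mathcal P_N^{\mathbb C}$ be its complexification. We call a pair $(\Gamma,\Gamma')$ of finite subsets of $\mathbb R$ *admissible* if any $f,g\in\mathcal P_N^{\mathbb C}$ with

$$|f(\gamma)|=|g(\gamma)|,\ \gamma\in\Gamma,\qquad |f'(\gamma')|=|g'(\gamma')|,\ \gamma'\in\Gamma',$$

satisfy $g=zf$ or $g=z\bar f$ on $\mathbb R$ for some $|z|=1$.

Recovery up to a unimodular constant and conjugation is called conjugate phase retrieval. Evans and Lai [9] proved that $4N-6$ generic real vectors do conjugate phase retrieval in $\mathbb C^N$, $N\ge4$, and found the least possible number for $N=2,3$. Magnitudes of derivatives were used for entire functions in [14, 15]. Chen and Wang [4, Lemma 4.2] proved that every pair with $\#\Gamma=2N-1$ and $\#\Gamma'=2N-5$ is admissible. Their sampling theorem for splines of order $N$ applies this lemma on each knot interval.

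The number $4N-6$ agrees with a count of parameters, but such a count does not give a lower bound. With fewer samples, the equations for an ambiguous pair have complex solutions, and none of them need be real. In ordinary complex phase retrieval the corresponding count $4N-4$ can be beaten, as shown by Vinzant for $N=4$ and by Kim for $N=6$ [13, 21]; see also [12]. The lower bounds in [11, 22] lose a term depending on the binary digits of $N-1$. The exact bound in [5] holds for $N=2^k+1$, where the number of complex solutions is odd. In our problem that number can be even. For $N=7$ it is $294$, the degree of the variety of symmetric $7\times7$ matrices of rank at most four [10].

Conjugate phase retrieval is the case $d=2$ of phase retrieval of $\mathbb R^d$-valued functions, introduced by Chen, Cheng and Sun [3]. In Section 2 we consider arbitrary linear measurements of the squared norms of an $\mathbb R^d$-valued polynomial and its first $d-1$ derivatives. For odd $N\ge2d+1$, we show that they do phase retrieval only if they already determine these squared norms linearly. The least number of measurements is then $d(2N-2d+1)$, see Theorem 2.1.

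The proof counts real solutions with signs. This idea is due to Eremenko and Gabrielov for the Wronski map [8], and was developed by Soprunova and Sottile [18], whose examples include the factorization of real polynomials that underlies our case $d=1$. The signed count depends on the particular projection [16], so it has to be computed for the Hermite measurements themselves. In Section 3 we do this by using a circle symmetry and the localization formula of [1, 2].

In Section 4 we return to complex polynomials. For odd $N\ge3$ we list all admissible pairs, and conclude that the count $4N-6$ of [4] is optimal, see Theorem 4.1. For all $N\ge3$ we find the least possible value of each of $\#\Gamma$ and $\#\Gamma'$, see Theorem 4.2. Example 4.4 shows that the parity assumption in Theorem 4.1 cannot be removed. For even $N\ge6$ we determine the least total only to within two.

These lower bounds concern one polynomial, and hence the recovery of a spline on a knot interval from samples in that interval. They are not density bounds on the whole line, where samples from neighbouring intervals can be combined, see Proposition 4.5.

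## 2. Phase retrieval of vector-valued polynomials from Hermite measurements

Let $\mathbb H_N$ be the space of real symmetric kernels

$$K(x,y)=\sum_{i,j=0}^{N-1}a_{ij}x^iy^j,\qquad a_{ij}=a_{ji}.$$

Write $r_+(K)$ and $r_-(K)$ for the numbers of positive and negative eigenvalues of $(a_{ij})$. Their sum is the rank of $K$. They do not change if the monomials are replaced by another basis of $\mathcal P_N$.

For $p\in\mathcal P_N^d$, put $K_p(x,y)=\langle p(x),p(y)\rangle$. The matrix of $K_p$ is the Gram matrix of the coefficients of $p$. Hence $K_p=K_q$ if and only if $q=Up$ for an orthogonal matrix $U$. By the spectral theorem,

$$\{K_p-K_q:\ p,q\in\mathcal P_N^d\}=\{K\in\mathbb H_N:\ r_+(K)\le d,\ r_-(K)\le d\}.\tag{2.1}$$

Define

$$D_jK(x)=(\partial_x^j\partial_y^jK)(x,x),\qquad D=(D_0,\dots,D_{d-1}),\qquad W=D(\mathbb H_N).$$

Thus $DK_p=(\|p\|^2,\dots,\|p^{(d-1)}\|^2)$, and $W$ is the linear span of these tuples.

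Let $J_j$ be the space of kernels in $\mathbb H_N$ divisible by $(x-y)^{2j}$. If $K=(x-y)^{2j}H$, then

$$D_iK=0\ \text{ for } i<j,\qquad D_jK(x)=(-1)^j(2j)!\,H(x,x).\tag{2.2}$$

A symmetric polynomial that vanishes on the diagonal is divisible by $(x-y)^2$. Induction on $j$ therefore gives $\ker D=J_d$. For $N\ge 2d-1$ it follows that

$$\dim W=\binom{N+1}2-\binom{N-2d+1}2=d(2N-2d+1).\tag{2.3}$$

We say that a linear map $L:W\to\mathbb R^M$ *does phase retrieval* if, for all $p,q\in\mathcal P_N^d$, the equality $L(DK_p)=L(DK_q)$ implies $K_p=K_q$. The coordinates of $L$ may be point samples, local averages or moments of the squared norms.

**Theorem 2.1.** *Let $d\ge1$, and let $N\ge2d+1$ be odd.*

1. *Every $w\in W$ equals $DK_p-DK_q$ for some $p,q\in\mathcal P_N^d$.*
2. *A linear map $L:W\to\mathbb R^M$ does phase retrieval if and only if it is injective.*
3. *The least possible $M$ is $d(2N-2d+1)$. It is attained by sampling $\|p^{(j)}\|$ at any $2N-1-4j$ distinct points, for each $0\le j<d$.*

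The proof uses two lemmas. The first part of the following lemma is an antidiagonal argument of the kind used in [6].

**Lemma 2.2.** *Let $d\ge1$ and $K\in\mathbb H_N$.*

1. *If $DK=0$ and $K\ne0$, then $\operatorname{rank}K\ge2d+1$.*
2. *Let $N\ge2d$ and $K_*=(x-y)^{2d-2}(x+y)$. If $DK=DK_*$, then $r_+(K)\ge d$ and $r_-(K)\ge d$.*

*Proof.* (1) Let $s$ be the least total degree of a monomial in $K$, and let $A=\{i:a_{i,s-i}\ne0\}$. Since $K\in J_d$, its homogeneous part of degree $s$ is divisible by $(x-y)^{2d}$. Hence

$$\sum_{i\in A}a_{i,s-i}\,i^m=0,\qquad 0\le m<2d.$$

The Vandermonde determinant shows that $\#A\ge2d+1$. The submatrix $(a_{i,s-i'})_{i,i'\in A}$ has zero entries for $i<i'$ and nonzero diagonal, so it is invertible.

(2) We have $K=(x-y)^{2d-2}H$ with $H(x,x)=2x$. For $\xi=\pm1$, let $(c_{ij})$ be the matrix of $K$ in the basis $(x-\xi)^i$. Then

$$c_{ij}=0\ \text{ if } i+j<2d-2,\qquad c_{ij}=2\xi(-1)^j\binom{2d-2}{j}\ \text{ if } i+j=2d-2.$$

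The principal submatrix with $0\le i,j\le2d-2$ stays invertible while its entries with $i+j>2d-2$ are scaled to zero. It therefore has the inertia of its antidiagonal part. That part consists of $d-1$ blocks of inertia $(1,1)$ and a central entry of sign $(-1)^{d-1}\xi$. The two choices of $\xi$ give the two inequalities. $\square$

For the rest of this section and in Section 3, let $N=2\nu+1$ with $\nu\ge d$. Let $X$ be the compact manifold of oriented $2d$-dimensional subspaces of $\mathcal P_N$. For $V\in X$, let $S^2V\subset\mathbb H_N$ be the span of the kernels $u(x)v(y)+v(x)u(y)$ with $u,v\in V$. Consider the vector bundle over $X$ and the map

$$Y=\{(V,K):V\in X,\ K\in S^2V\},\qquad F:Y\to W,\quad F(V,K)=DK.$$

By (2.3),

$$\dim Y=2d(N-2d)+d(2d+1)=\dim W.$$

The kernels of rank at most $2d$ form a closed cone. Lemma 2.2(1) and compactness give $c>0$ such that

$$\|DK\|\ge c\|K\|\quad\text{whenever }\operatorname{rank}K\le2d.\tag{2.4}$$

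In particular $F$ is proper.

Fix orientations of $\mathcal P_N$ and $W$. Call a positive basis $e_1,\dots,e_N$ of $\mathcal P_N$ *adapted* to $V$ if $e_1,\dots,e_{2d}$ is a positive basis of $V$. It induces lexicographically ordered bases of $S^2V$ and of $T_VX=\operatorname{Hom}(V,\mathcal P_N/V)$. The adapted bases of a given $V$ form a connected set, so this rule orients the bundle with fibres $S^2V$, the manifold $X$, and hence $Y$. The proper map $F$ thus has an integer degree.

**Lemma 2.3.** *If $N\ge2d+1$ is odd, then $\deg F\ne0$.*

We prove Lemma 2.3 in Section 3. It gives a preimage of rank at most $2d$ for every $w\in W$. To use (2.1) we must also control the inertia of this preimage.

*Proof of Theorem 2.1.* (1) The set $Z$ of kernels of rank at most $2d-1$ has dimension

$$(2d-1)(N-d+1)=\dim W-(N-2d+1)\le\dim W-2.$$

Its image $D(Z)$ is semialgebraic, and is closed by (2.4). Therefore $W^\circ=W\setminus D(Z)$ is open, dense and connected.

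If $(V,K)\in F^{-1}(W^\circ)$, then $K$ has rank exactly $2d$, so the inertia is locally constant on $F^{-1}(W^\circ)$. Let $Y_0$ be the part of $F^{-1}(W^\circ)$ where the inertia is $(d,d)$, and let $Y_1$ be the rest. Both parts are open and closed in $F^{-1}(W^\circ)$. Hence the two restrictions $F:Y_i\to W^\circ$ are proper, and their degrees add up to $\deg F$.

By Lemma 2.2(2), the point $DK_*$ belongs to $W^\circ$ and has no preimage in $Y_1$. The restriction to $Y_1$ therefore has degree zero. By Lemma 2.3, the restriction to $Y_0$ has nonzero degree, so it maps onto $W^\circ$. The image of the closed set (2.1) under $D$ thus contains $W^\circ$. This image is closed by (2.4), so it equals $W$.

(2) Suppose that $L$ is injective and $L(DK_p)=L(DK_q)$. Then $K_p-K_q$ lies in $\ker D$ and has rank at most $2d$, so it vanishes by Lemma 2.2(1). Conversely, suppose that $Lw=0$ with $w\ne0$. Part (1) gives $p,q$ with $DK_p-DK_q=w$. They have the same measurements, and $K_p\ne K_q$.

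(3) The lower bound follows from (2) and (2.3). Now suppose that $DK$ vanishes on the stated samples, and that $K\in J_j$ for some $j<d$. By (2.2), $D_jK$ has degree at most $2N-2-4j$. Hence $D_jK=0$ and $K\in J_{j+1}$. By induction $DK=0$, so the sampling map is injective on $W$. Finally,

$$\sum_{j=0}^{d-1}(2N-1-4j)=d(2N-2d+1).\qquad\square$$

## 3. The degree of the Hermite measurement map

We first recall the localization formula. Let $U$ be an oriented real representation of the circle with no nonzero fixed vector. Write $U$ as an oriented direct sum of oriented planes, on which the angle $t$ acts by rotations through $m_1t,\dots,m_st$. Put $\mu(U)=m_1\cdots m_s\ne0$.

Suppose that the circle acts smoothly on a closed oriented manifold $X$ of dimension $2s$ with finitely many fixed points. Let $E$ be an oriented equivariant vector bundle of rank $2s$ whose fibres over the fixed points have no nonzero fixed vector. Then the Euler number of $E$ is given by [1, 2]

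$$\int_Xe(E)=\sum_{V\text{ fixed}}\frac{\mu(E_V)}{\mu(T_VX)}.\tag{3.1}$$

Formula (3.1) will express $\deg F$ as a multiple of an alternating sum. For $1\le k\le\nu$ and $I=\{k_1<\dots<k_d\}\subset\{1,\dots,\nu\}$, set

$$b_k=\frac{(-1)^k}{(\nu-k)!\,(\nu+k)!},\qquad \Delta_I=\prod_{i<j}(k_j^2-k_i^2).$$

**Lemma 3.1.** *For $1\le d\le\nu$,*

$$S:=\sum_{\#I=d}\Delta_I\prod_{k\in I}b_k\ne0.$$

*Proof of Lemma 2.3.* We divide the argument into four steps.

**Step 1: the degree is an Euler number.** By Lemma 2.2(1), $D$ is injective on each $S^2V$. Hence

$$E_V=W/D(S^2V)$$

defines a vector bundle $E$ over $X$ of rank $\dim X$. Orient it so that $W\cong D(S^2V)\oplus E_V$ preserves orientation.

Let $w$ be a regular value of $F$. The zeros of the section $V\mapsto w\bmod D(S^2V)$ correspond bijectively to the points of $F^{-1}(w)$. At such a point, $dF$ maps the fibre direction $S^2V$ onto $D(S^2V)$. The induced map $T_VX\to E_V$ is the negative of the derivative of the section. The two signed counts therefore agree up to a common sign, and

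$$\deg F=\pm\int_Xe(E).$$

**Step 2: a circle action.** The substitution

$$p\longmapsto\cos^{2\nu}(\theta/2)\,p(\tan(\theta/2))$$

identifies $\mathcal P_N$ with the real trigonometric polynomials of degree at most $\nu$. Apply it to both variables of a kernel. Since it consists of a local change of coordinate and multiplication by a nonvanishing factor on $(-\pi,\pi)$, it identifies $J_d$ with the symmetric trigonometric kernels that vanish to order at least $2d$ on the diagonal $\theta=\varphi$.

This condition is invariant under simultaneous translation of $\theta$ and $\varphi$. Translation therefore defines circle actions on $X$ and on $W\cong\mathbb H_N/J_d$, and $E$ is an equivariant bundle.

The representation $\mathcal P_N$ is the sum of the constants and the pairwise inequivalent planes $\operatorname{span}\{\cos k\theta,\sin k\theta\}$, $1\le k\le\nu$. So the fixed points in $X$ are the sums of $d$ of these planes, each taken with two orientations.

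Label a fixed point by integers $k_1,\dots,k_d$ with $0<|k_1|<k_2<\dots<k_d$, where the sign of $k_1$ records the orientation. Let $l_1,\dots,l_{\nu-d}$ be the remaining positive frequencies. Consider the ordered basis

$$\cos k_1\theta,\ \sin k_1\theta,\ \dots,\ \cos k_d\theta,\ \sin k_d\theta,\ \cos l_1\theta,\ \sin l_1\theta,\ \dots,\ \sin l_{\nu-d}\theta,\ \operatorname{sgn}k_1.\tag{3.2}$$

All these bases have the same orientation, because permuting pairs is an even permutation, and changing the sign of $k_1$ changes the signs of exactly two basis vectors. We may take this common orientation to be the positive one. Then (3.2) is adapted to its fixed point.

**Step 3: the contribution of a fixed point.** In the coordinates (3.2), the circle acts through the standard action of the $\nu$-torus on $(\mathbb R^2)^\nu\oplus\mathbb R$, with speeds $(k_1,\dots,k_d,l_1,\dots,l_{\nu-d})$. Consequently $T_VX$ and $S^2V$, written in the bases that define their orientations, are restrictions of two oriented torus representations that do not depend on the fixed point. The signs $\epsilon_1,\epsilon_2$ below are therefore the same at all fixed points.

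The rotation numbers of $T_VX=\operatorname{Hom}(V,\mathcal P_N/V)$ are $k_i$ and $l_m\pm k_i$. Thus

$$\mu(T_VX)=\epsilon_1\prod_i\Big(k_i\prod_m(l_m^2-k_i^2)\Big).\tag{3.3}$$

Write $S^2V=U_0\oplus U_1$ as an oriented sum of representations, where the fixed part $U_0$ is oriented by its basis $\cos k_i(\theta-\varphi)$, $1\le i\le d$. The rotation numbers of $U_1$ are $2k_i$ and $k_j\pm k_i$ for $i<j$. Thus

$$\mu(U_1)=\epsilon_2\prod_i2k_i\prod_{i<j}(k_j^2-k_i^2).\tag{3.4}$$

Similarly write $W=W_0\oplus W_1$, with $W_0$ the fixed part. By averaging, $W_0$ is the image of the invariant kernels $\sum_{k=0}^\nu a_k\cos k(\theta-\varphi)$. Such a kernel belongs to $J_d$ if and only if $\sum_ka_kk^{2j}=0$ for $0\le j<d$. Hence

$$\cos k(\theta-\varphi)\longmapsto(1,k^2,\dots,k^{2d-2})$$

identifies $W_0$ with $\mathbb R^d$. Orient $W_0$ by this identification, and orient $W_1$ compatibly with $W$.

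The map $U_0\to W_0$ has determinant $\prod_{i<j}(k_j^2-k_i^2)>0$. So $W_1\cong U_1\oplus E_V$ as oriented representations, and

$$\mu(E_V)=\mu(W_1)/\mu(U_1).\tag{3.5}$$

Here $\mu(W_1)\ne0$ does not depend on $V$.

**Step 4: summation.** The product of (3.3) and (3.4) is even in $k_1$, so the two orientations of a subspace contribute equally to (3.1). We obtain

$$\deg F=C\sum_{\#I=d}\Bigg(\Delta_I\prod_{k\in I}\Big(k^2\prod_{\substack{1\le l\le\nu\\ l\notin I}}(l^2-k^2)\Big)\Bigg)^{-1},\qquad C\ne0.\tag{3.6}$$

For $1\le k\le\nu$,

$$\prod_{\substack{0\le l\le\nu\\ l\ne k}}(l^2-k^2)=\frac1{2b_k}.$$

Multiply these identities over $k\in I$. The factors with $l\in I$ give $(-1)^{d(d-1)/2}\Delta_I^2$, and those with $l=0$ give $(-1)^d\prod_{k\in I}k^2$. The summand in (3.6) is therefore

$$(-1)^{d(d+1)/2}\,2^d\,\Delta_I\prod_{k\in I}b_k.$$

Thus $\deg F$ is a nonzero multiple of $S$, and Lemma 3.1 completes the proof. $\square$

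*Proof of Lemma 3.1.* We rewrite $S$ as a sum of terms of one sign. Put $\rho_k=(\nu+k)b_k$ for $1\le k\le\nu$, and $\rho_{\nu+1}=0$. Then $\rho_{k+1}=-(\nu-k)b_k$. Define

$$y_k=\rho_k\big((k-\tfrac12)^{2j}\big)_{0\le j<d}\in\mathbb R^d.$$

The $j$-th coordinate of $y_k-y_{k+1}$ is

$$b_k\big[(\nu+k)(k-\tfrac12)^{2j}+(\nu-k)(k+\tfrac12)^{2j}\big].$$

The bracket is a polynomial of degree $j$ in $k^2$ with leading coefficient $2(\nu-j)>0$. The Vandermonde formula gives

$$S\prod_{j=0}^{d-1}2(\nu-j)=\sum_{k_1<\dots<k_d}\det\big(y_{k_1}-y_{k_1+1},\dots,y_{k_d}-y_{k_d+1}\big).\tag{3.7}$$

The right side is the degree $d$ component of the ordered product $\prod_{k=1}^\nu(1+y_k-y_{k+1})$ in the exterior algebra of $\mathbb R^d$. For vectors $y,z$ in this algebra,

$$1+y-z=(1+y)(1-z)(1+y\wedge z),\qquad(1-y)(1+y)=1.$$

Elements of even degree are central, and $y_{\nu+1}=0$. The product therefore telescopes to

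$$(1+y_1)\prod_{k=1}^{\nu-1}(1+y_k\wedge y_{k+1}).$$

Hence (3.7) is a sum of determinants $\det(y_{m_1},\dots,y_{m_d})$ with $1\le m_1<\dots<m_d\le\nu$. In each of them the indices form $\lfloor d/2\rfloor$ disjoint pairs of consecutive integers, preceded by the index $1$ when $d$ is odd.

Each determinant is a positive Vandermonde determinant times $\rho_{m_1}\cdots\rho_{m_d}$. Since $\rho_k$ has sign $(-1)^k$, every term has sign $(-1)^{\lceil d/2\rceil}$. The tuple $(1,\dots,d)$ occurs because $d\le\nu$. Therefore $S\ne0$. $\square$

## 4. Conjugate phaseless Hermite sampling of complex polynomials

We now take $d=2$ and identify $\mathbb C$ with $\mathbb R^2$. The orthogonal transforms are then $f\mapsto zf$ and $f\mapsto z\bar f$ with $|z|=1$. Throughout this section $N\ge3$ and $n=N-1$.

### 4.1. Admissible pairs for odd $N$

**Theorem 4.1.** *Let $N\ge3$ be odd. A pair $(\Gamma,\Gamma')$ is admissible if and only if one of the following holds:*

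- *(a) $\#\Gamma\ge2N-1$ and $\#\Gamma'\ge2N-5$;*
- *(b) $\#\Gamma\ge2N-3$ and $\#\Gamma'\ge2N-3$;*
- *(c) $\#\Gamma=2N-2$, $\#\Gamma'=2N-4$, and the sets $\Gamma$ and $\Gamma'$ have different arithmetic means.*

*In particular, every admissible pair has $\#\Gamma+\#\Gamma'\ge4N-6$. For even $N$, each of (a)–(c) is still sufficient.*

The sufficiency of (a) is [4, Lemma 4.2]. For odd $N\ge5$, Theorem 2.1 shows that $4N-6$ samples remain necessary if samples $|\alpha f(\gamma)+\beta f'(\gamma)|$ with arbitrary real $\alpha,\beta$ are also allowed. Indeed,

$$|\alpha f+\beta f'|^2=\alpha^2|f|^2+\alpha\beta(|f|^2)'+\beta^2|f'|^2.$$

*Proof of Theorem 4.1.* Write $P_m$ for the coefficient of $x^m$ in a polynomial $P$. Every $(P,Q)=DK$ satisfies

$$\deg P\le2n,\quad\deg Q\le2n-2,\quad Q_{2n-2}=n^2P_{2n},\quad Q_{2n-3}=n(n-1)P_{2n-1}.\tag{4.1}$$

These conditions define a space of dimension $4n-2$, which equals $W$ by (2.3). We claim that $L(P,Q)=(P|_\Gamma,Q|_{\Gamma'})$ is injective on $W$ exactly in the cases (a)–(c).

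Suppose that $L(P,Q)=0$. In case (a) we get $P=0$, then $\deg Q\le2n-4$ by (4.1), and so $Q=0$. In case (b) we get $Q=0$, then $\deg P\le2n-2$, and so $P=0$.

If $\#\Gamma\le2n-2$, then $\ker L$ contains $(\prod_{\gamma\in\Gamma}(x-\gamma),0)$. If $\#\Gamma'\le2n-4$, it contains $(0,\prod_{\gamma'\in\Gamma'}(x-\gamma'))$. Injectivity also requires $\#\Gamma+\#\Gamma'\ge4n-2$. The only remaining case is $\#\Gamma=2n$ and $\#\Gamma'=2n-2$. An element of the kernel must then have the form

$$P=c\prod_{\gamma\in\Gamma}(x-\gamma),\qquad Q=n^2c\prod_{\gamma'\in\Gamma'}(x-\gamma').$$

For $c\ne0$, the last condition in (4.1) reads $n\sum\gamma'=(n-1)\sum\gamma$, which says that the two means agree. This proves the claim.

If $L$ is injective, Lemma 2.2(1) shows that the pair is admissible, whatever the parity of $N$. For odd $N\ge5$ the converse is Theorem 2.1(2).

Finally let $N=3$, and suppose that $L(DK)=0$ with $K\ne0$. We may assume that there is at least one sample. The matrix of $K$ then has a nonzero isotropic vector, namely $(1,\gamma,\gamma^2)$ or $(0,1,2\gamma')$. It is not definite, so $r_\pm(K)\le2$. By (2.1) the pair is not admissible. $\square$

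### 4.2. Lower bounds for arbitrary $N$

**Theorem 4.2.** *For every $N\ge3$, an admissible pair satisfies*

$$\#\Gamma\ge2N-3\quad\text{and}\quad\#\Gamma'\ge2N-5.$$

*Each bound is attained by some admissible pair. The first bound holds even if $|f'|$ is known on all of $\mathbb R$, and the second holds even if $|f|$ is known on all of $\mathbb R$.*

We need a pair of real polynomials whose Wronskian has prescribed real zeros. Its existence is known, and is a small part of the results in [7]. We include a proof by the electrostatic method of Stieltjes.

**Lemma 4.3.** *Let $r\ge1$, let $t_1<\dots<t_{2r-2}$ be real, and put $\omega(x)=\prod_j(x-t_j)$. There is a complex polynomial $h$ of degree $r$ such that $\operatorname{Im}(\bar hh')=\omega$ on $\mathbb R$.*

*Proof.* For $r=1$ take $h=1+ix$. For $r\ge2$, maximize

$$\prod_j|\omega(s_j)|\prod_{j<k}|s_j-s_k|^{-2}$$

over $s_j\in[t_{2j-1},t_{2j}]$, $1\le j\le r-1$. These intervals are disjoint. The function is thus continuous on a compact box, positive inside and zero on the boundary, so it has an interior maximum. At this point $u(x)=\prod_j(x-s_j)$ satisfies

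$$\frac{\omega'(s_j)}{\omega(s_j)}=\sum_{k\ne j}\frac2{s_j-s_k}=\frac{u''(s_j)}{u'(s_j)}.$$

Hence all residues of $\omega/u^2$ vanish. Since $\omega/u^2\to1$ at infinity, it has an antiderivative $v/u$ with $v$ a real polynomial of degree $r$. Then $uv'-u'v=\omega$, and we take $h=u+iv$. $\square$

*Proof of Theorem 4.2.* Suppose that $\#\Gamma\le2N-4$. Apply Lemma 4.3 with $r=N-1$ and a set of zeros containing $\Gamma$. The polynomials

$$f=h-(x+i)h',\qquad g=h-(x-i)h'$$

belong to $\mathcal P_N^{\mathbb C}$. Their derivatives are $-(x\pm i)h''$, so $|f'|=|g'|$ on $\mathbb R$. Also $|f|^2-|g|^2=4\omega$, which vanishes on $\Gamma$ but not identically.

Suppose that $\#\Gamma'\le2N-6$. Apply Lemma 4.3 with $r=N-2$ and a set of zeros containing $\Gamma'$. The polynomials

$$f=(x+i)h,\qquad g=(x-i)h$$

belong to $\mathcal P_N^{\mathbb C}$ and satisfy $|f|=|g|$ on $\mathbb R$. Also $|f'|^2-|g'|^2=-4\omega$, which vanishes on $\Gamma'$ but not identically.

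In both cases $f$ and $g$ have the same data and $K_f\ne K_g$. The two bounds are attained in cases (b) and (a) of Theorem 4.1. $\square$

For even $N$, the least total number of samples is therefore $4N-8$, $4N-7$ or $4N-6$. The next example shows that it can be smaller than $4N-6$.

**Example 4.4.** For $N=4$, the nine samples given by

$$\Gamma=\{0,\pm1,\pm3\},\qquad\Gamma'=\{\pm1,\pm2\}$$

form an admissible pair. Indeed, by (4.1), every $(P,Q)\in W$ that vanishes on these samples is a multiple of

$$\big(x^2(x^2-1)(x^2-9),\ 9(x^2-1)(x^2-4)\big).$$

For $N=4$ the map $D$ is injective. In the ordered basis $1,x^2,x,x^3$, the preimage of the displayed pair has matrix

$$\begin{pmatrix}0&-27/2\\-27/2&-15\end{pmatrix}\oplus\begin{pmatrix}36&5/2\\5/2&1\end{pmatrix}.$$

Its inertia is $(3,1)$, so no nonzero multiple of it belongs to the set (2.1). An affine change of variable moves the example into $(0,1)$.

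Eight samples never suffice. The kernels annihilated by eight samples contain a plane. On the unit circle of this plane, the sets $\{r_+\ge3\}$ and $\{r_-\ge3\}$ are open, disjoint and exchanged by $K\mapsto-K$. They cannot cover the circle, so some point of it belongs to (2.1). Thus the least total for $N=4$ is $9=4N-7$.

### 4.3. Local and global sampling in a complex spline space

Let $\mathcal B_N$ be the space of complex $C^{N-2}$ functions on $\mathbb R$ that are polynomials of degree less than $N$ on each $I_j=(j,j+1)$, $j\in\mathbb Z$. Its restriction to $I_j$ is $\mathcal P_N^{\mathbb C}$. For odd $N$, Theorem 4.1 therefore shows that [4, Theorem 4.1] uses the fewest samples that recover each piece from its own interval.

The same local conclusion follows from fewer samples per interval if all intervals are used together. The proof treats $|f|^2$ as a spline with multiple knots, as Sun does in [20]; see also [19] for real splines.

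**Proposition 4.5.** *Let $N\ge3$ and $\Gamma,\Gamma'\subset(0,1)$, with $\#\Gamma=N+1$ and $\#\Gamma'=1$. Suppose that $f,g\in\mathcal B_N$ satisfy $|f|=|g|$ on $\Gamma+\mathbb Z$ and $|f'|=|g'|$ on $\Gamma'+\mathbb Z$. Then on each $I_j$ they agree up to a unimodular constant and conjugation.*

*Proof.* The function $s=|f|^2-|g|^2$ is a $C^{n-1}$ spline of degree at most $2n$, so its knots have multiplicity at most $N$. Suppose that it has $m$ consecutive nonzero polynomial pieces, and extend the first and last of them to infinity. By the zero bound for splines [17, Theorem 4.53], the resulting function has at most $2n+(m-1)N$ zeros away from its $m-1$ knots, counted with multiplicity.

It has at least $(N+1)m$ such zeros, so $m\le n-1$. Thus every maximal run of nonzero pieces is finite. At the two ends of a maximal run, smoothness gives zeros of order at least $n$. Then $(N+1)m+2n\le2n+(m-1)N$, which is impossible. Hence $s=0$.

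Let $f_j,g_j$ be the polynomial pieces on $I_j$, and put $G_j=K_{f_j}-K_{g_j}$. Both $f_j-f_{j-1}$ and $g_j-g_{j-1}$ are constant multiples of $(x-j)^n$. Hence

$$G_j(x,y)-G_{j-1}(x,y)=(x-j)^nu_j(y)+u_j(x)(y-j)^n$$

for some $u_j\in\mathcal P_N$. Setting $y=x$ and using $s=0$ gives $u_j=0$. So all the $G_j$ equal a single kernel $G$.

We have $D_0G=0$. Also $D_1G=0$, because this polynomial vanishes on $\Gamma'+\mathbb Z$. Since $\operatorname{rank}G\le4$, Lemma 2.2(1) gives $G=0$. $\square$
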